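\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Complexity Dichotomy for Speed Scaling with Sleep States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A processor can save energy by running slowly or by entering one of several sleep states, each with its own power and wake-up cost. Running at speed $s$ takes power $P(s)$, where $P$ is convex and non-decreasing. The goal is to complete preemptive jobs between their arrival times and deadlines on one such processor with minimum energy.

We determine the complexity of this problem for every fixed processor, assuming rational parameters, an efficiently computable $P$ and the existence of a critical speed. On rational job data, it is solvable in polynomial time if there is no useful sleep state, or if there is one and $P$ is affine up to the critical speed. It is NP-hard in all other cases, including that of one speed and two useful sleep states. This answers a question of Baptiste, Chrobak and D\"urr. We also show that every fixed processor admits an approximation scheme with \emph{additive} error $\epsilon$, running in time polynomial in the input size and $1/\epsilon$. As a consequence, on integer job data written in binary, the problem can be solved exactly in polynomial time for every fixed processor with finitely many speeds and any number of sleep states.
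\end{abstract}

\section{Introduction}

A processor that is awake and runs at speed $s$ uses power $P(s)$. The function $P$ is continuous, convex and non-decreasing, and there may be a maximum speed $s_{\max}$. The processor also has $m$ distinct sleep states. A sleep of length $z$ in state $i$ costs $C_i+\rho_i z$, where $C_i>0$ is the wake-up cost. With $\rho_0=P(0)$ and $C_0=0$, a period of length $z$ without work costs
\[ g(z)=\min_{0\le i\le m}(C_i+\rho_i z). \]
A sleep state is \emph{useful} if it is the only minimizer for some $z$. We delete the other states, so that $\rho_0>\dots>\rho_m$ and $C_0<\dots<C_m$. We also subtract $\rho_m$ from all powers, which changes the energy of all schedules equally. Thus $\rho_m=0$. For $m\ge1$ we make the usual assumption that $P(s)/s$ attains its minimum $\sigma$. The smallest minimizer is the \emph{critical speed} $s^*$.

Throughout, the $\rho_i$, the $C_i$ and $s_{\max}$ (if finite) are rational, and $P$ can be evaluated to $b$ bits in polynomial time. If $P$ is affine on $[0,s^*]$, we assume that $s^*$ is rational too. A processor is \emph{discrete} if it has finitely many rational speeds with rational powers. Since it can alternate between speeds, this is the case of a finite $s_{\max}$ and a piecewise linear $P$ with rational vertices.

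Job $j$ has an arrival time $r_j$, a deadline $d_j$ and a volume $v_j>0$, which are rational numbers written in binary. It must be processed in its \emph{window} $[r_j,d_j]$, and may be preempted. Let $[0,T]$ extend from the first arrival to the last deadline. The sleeps of a schedule are disjoint open subintervals of $[0,T]$, and the processor is awake at all other instants. We consider feasible instances only, and write $\OPT$ for the minimum energy.

Yao, Demers and Shenker \cite{yds} solved the case $m=0$. Irani, Shukla and Gupta \cite{isg} introduced the case $m=1$. For one sleep state and a single speed, Baptiste \cite{baptiste} (for unit jobs) and Baptiste, Chrobak and D\"urr \cite{bcd} gave polynomial-time algorithms. With speed scaling, Albers and Antoniadis \cite{aa} proved NP-hardness for a power function that depends on the instance. Kumar and Shannigrahi \cite{ks} proved it for every fixed $P$ with $P''>0$. Antoniadis, Huang and Ott \cite{aho} gave an FPTAS for $m=1$ and unbounded speeds. These results leave open the exact complexity for fixed discrete processors and for several sleep states. In particular, \cite[Section 7]{bcd} asks whether the single-speed problem with several sleep states is polynomial, and raises the same question for its combination with speed scaling, following Irani and Pruhs \cite{ip}. In this paper, we prove the following.

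\begin{itemize}
\item \emph{A dichotomy} (Theorems \ref{thm:hard} and \ref{thm:dich}). For a fixed processor, the problem is polynomial if $m=0$, or if $m=1$ and $P$ is affine on $[0,s^*]$. Otherwise it is NP-hard.
\item \emph{An additive approximation scheme} (Theorem \ref{thm:approx}). For every fixed processor, energy $\OPT+\epsilon$ can be reached in time polynomial in the input size and $1/\epsilon$. The error in \cite{aho} is $\epsilon\cdot\OPT$, and $\OPT$ may be exponential in the input size.
\item \emph{An exact algorithm for integer job data} (Theorem \ref{thm:exact}). On such data, every fixed discrete processor has a polynomial-time algorithm. In contrast, the problem stays NP-hard if $m\ge1$, $s^*<s_{\max}$, and $P''$ is continuous and positive near $s^*$ (Theorem \ref{thm:smooth}). We do not classify all remaining processors on integer data.
\end{itemize}

In the integer single-speed model of \cite{bcd}, the problem with several sleep states is therefore polynomial when the wake-up costs are written in unary, and NP-hard when they are written in binary (Corollary \ref{cor:bcd}). The exact algorithm is specific to one processor: Bidlingmaier \cite{bid} proved NP-hardness for two single-speed processors with integer data and unit wake-up cost.

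Our reductions start from the NP-hard \emph{partition problem}: given positive integers $a_1,\dots,a_n$, decide whether some index set $A'$ carries exactly half of their sum. For any fixed $\tau\in(0,1)$ we may assume $a_{\max}\le(1+\tau)a_{\min}$. Indeed, for an integer $Z>\sum_i a_i/\tau$, the numbers $Z+a_i$ together with $n$ copies of $Z$ form an equivalent instance.

\section{The Reduction and its Properties}

We have to treat two types of processors:
\begin{description}
\item[Type I.] $m=1$ and $P$ is not affine on $[0,s^*]$.
\item[Type II.] $m\ge2$.
\end{description}
As in \cite{aa,ks}, the instance consists of one long job and a row of gadgets divided by separator jobs. Our Type I gadget is that of \cite{ks}, with rational parameters and an analysis that needs no derivatives. Type II requires a different gadget, since the processor may have only one speed. In this section and the next, hidden constants depend only on the processor.

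Following \cite{ks}, let $R(s)=P(s)-\sigma s$. This function is convex and non-negative, and decreases strictly from $R(0)=\rho_0$ to $R(s^*)=0$. For $\lambda>0$, let
\[ M(\lambda)=\min_s\,(R(s)+\lambda s). \]
The function $M$ is positive and concave, and the minimum is attained in $[0,s^*]$. We can evaluate $\sigma=\min_t tP(1/t)$ and $M$ to $b$ bits in polynomial time, by convex minimization on a fixed interval.

The \emph{priced cost} of a schedule is the integral of $R(s)+\lambda s$ over its awake time, plus the cost of its sleeps. If $V$ is the total volume, the energy of a feasible schedule is its priced cost plus $(\sigma-\lambda)V$. We will choose a price $\lambda$ at which every gadget has two equally good schedules. For Type II, let $b_2=(C_2-C_1)/(\rho_1-\rho_2)$ be the length at which states $1$ and $2$ cost the same.

\begin{lemma}\label{lem:range}
There is a closed interval $\Lambda\subset(0,\infty)$, of positive length and with rational ends, on which $M(\lambda)<\rho_0$ and
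\[ M(\lambda)<\lambda s^* \text{ for Type I},\qquad M(\lambda)>\rho_1+C_1/b_2 \text{ for Type II}. \]
\end{lemma}
\begin{proof}
By continuity, it suffices to find one such $\lambda$. For Type I, take $\lambda=\rho_0/s^*$. The function $R(s)+\lambda s$ equals $\rho_0$ at both ends of $[0,s^*]$. It is convex and not affine there, so its minimum is less than $\rho_0=\lambda s^*$.

For Type II, we have $\rho_1+C_1/b_2<\rho_0$ because state $1$ is useful. Moreover, $M(\lambda)$ tends to $0$ as $\lambda\to0$ and to $\rho_0$ as $\lambda\to\infty$.
\qed
\end{proof}

The next lemma takes the place of the assumption $P''>0$.

\begin{lemma}\label{lem:price}
Given a rational $\theta\in(0,1/2)$, we can compute in polynomial time rationals $\lambda\in\Lambda$ and $\gamma\in(0,\theta]$, with $\log(1/\gamma)=O(\log(1/\theta))$, that have the following property. Given a rational $\eta\in(0,\gamma/2]$, we can compute in polynomial time a rational $\mu$ and a rational speed $d$ such that $f(s)=R(s)+\lambda s-\mu$ satisfies
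\[ f\ge0,\qquad f(d)\le\eta,\qquad f(s)\ge\gamma \text{ whenever } |s-d|>\theta. \]
\end{lemma}
\begin{proof}
Let $\Delta(\lambda,h)=2M(\lambda)-M(\lambda-h)-M(\lambda+h)\ge0$. Then
\[ \Delta(\lambda,2h)=\Delta(\lambda-h,h)+2\Delta(\lambda,h)+\Delta(\lambda+h,h). \]
If the left side is at most $U$, one of the three values on the right is at most $U/4$. By approximate evaluation, we can find one that is at most $U/3$. Write $\Lambda=[\lambda_0-h_0,\lambda_0+h_0]$ and fix a rational $U_0>\Delta(\lambda_0,h_0)$. After $k$ such steps, we have $\lambda\in\Lambda$ and $h=2^{-k}h_0$ with $\Delta(\lambda,h)\le3^{-k}U_0$.

Put $\gamma=3^{-k}$, and call $s$ \emph{good} if $R(s)+\lambda s\le M(\lambda)+\gamma$. For good $s$ and $s'$, we have $M(\lambda+h)\le M(\lambda)+\gamma+hs$ and $M(\lambda-h)\le M(\lambda)+\gamma-hs'$. Adding these gives
\[ s'-s\le\frac{\Delta(\lambda,h)+2\gamma}{h}\le\frac{U_0+2}{h_0}\Big(\frac23\Big)^k. \]
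Choose $k=O(\log(1/\theta))$ so that both this bound and $\gamma$ are at most $\theta$. Finally, compute $d$ with $R(d)+\lambda d\le M(\lambda)+\eta/2$, and $\mu\in[M(\lambda)-\eta/2,M(\lambda)]$. Since $d$ is good, no $s$ with $|s-d|>\theta$ is good.
\qed
\end{proof}

We always take $\theta$ below a small constant. The inequalities of Lemma \ref{lem:range} hold on $\Lambda$ with a constant margin. Since $R(d)+\lambda d\le M(\lambda)+\eta$ and $R(d)\ge\max\{0,\rho_0-\sigma d\}$, we get $d=\Theta(1)$. We also have $\mu-\rho_1=\Theta(1)$. For Type I we get $s^*-d=\Omega(1)$, and hence
\[ \nu:=\mu-\lambda d=R(d)-f(d)=\Theta(1). \]
For Type II, the number $b_1=C_1/(\mu-\rho_1)$ satisfies $b_2-b_1=\Omega(1)$.

Let $g_1(z)=\min_{i\ge1}(C_i+\rho_iz)$ and $\kappa=\lambda(1-\rho_1/\mu)=\Omega(1)$.

\begin{lemma}\label{lem:interval}
Suppose that a schedule does work $w$ in an interval of length $z>0$, and is awake at both ends of it. The priced cost of the interval is at least $\mu z+zf(w/z)$ if it contains no sleep, and at least $g_1(z)+\kappa w$ otherwise.
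\end{lemma}
\begin{proof}
The first bound is Jensen's inequality. For the second, $R(s)+\lambda s$ is at least both $\mu$ and $\lambda s$, so it is at least their convex combination $\rho_1+\kappa s$. Let $t$ be the awake time and $i$ the deepest state used. The cost is at least $\rho_1t+\kappa w+C_i+\rho_i(z-t)\ge g_1(z)+\kappa w$.
\qed
\end{proof}

We now construct the scheduling instance $I_S$. Its horizon consists of $n$ \emph{gadgets} of lengths $L_i$, alternating with $n+1$ intervals of length $\eta$. Each of the latter is the window of a \emph{separator} job of volume $d\eta$. Gadget $i$ has a size $w_i=\xi a_i$, where $\xi=\Theta(1/a_{\min})$, and a target cost $K_i$. The \emph{long job} has the whole horizon as its window, and volume $B=\frac12\sum_iw_i$. Below, $\tau$ is a small rational constant.

\medskip\noindent\textbf{Type I gadget.} Let
\[ w_i=\tau a_i/a_{\min},\qquad L_i=(C_1-\lambda w_i)/\nu,\qquad l_i=dL_i-w_i. \]
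For small $\tau$, these numbers are positive and $\Theta(1)$. The gadget is the window of one job of volume $l_i$. We put $K_i=\mu L_i$. Since $\mu=\nu+\lambda d$, we also have $K_i=C_1+\lambda l_i$.

\medskip\noindent\textbf{Type II gadget.} Let $o=(3b_1+b_2)/4$ and
\begin{align*}
x_i&=(1-2\tau)b_1a_i/a_{\min}, & t_i&=C_1(1-x_i/b_1), & y_i&=b_2+t_i/(\rho_1-\rho_2),\\
\alpha_i&=(y_i-x_i)/2, & L_i&=2o+y_i+2\eta, & w_i&=dx_i.
\end{align*}
Note that $\tau C_1\le t_i\le2\tau C_1$. We take $\tau$ so small that $o+\alpha_i\le b_2$ and state $2$ attains $g_1$ on $[b_2,y_i]$. The gadget contains two \emph{short jobs} of volume $d\eta$. Measured from its left end, their windows are
\[ [o,\;o+\alpha_i+\eta]\quad\text{and}\quad[L_i-o-\alpha_i-\eta,\;L_i-o]. \]
We put $K_i=3C_1+\rho_1(2o+y_i)-t_i$.

To analyse this gadget, let
\[ H(z)=\min\{\mu z,g_1(z)\},\qquad\psi(z)=C_1+\rho_1z-H(z). \]
The function $\psi$ is convex and Lipschitz. It has slope $-(\mu-\rho_1)$ on $[0,b_1]$, vanishes on $[b_1,b_2]$, and has slope $\rho_1-\rho_2$ on $[b_2,y_i]$. In particular, $\psi(x_i)=\psi(y_i)=t_i$.

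\begin{lemma}\label{lem:upper}
For each $u\in\{0,w_i\}$, gadget $i$ can process its own jobs and $u$ units of the long job at priced cost at most $K_i+O(\eta)$.
\end{lemma}
\begin{proof}
Consider Type I. For $u=w_i$, run at speed $d$ throughout, at cost $(\mu+f(d))L_i$. For $u=0$, run at speed $s^*$ for time $l_i/s^*<L_i$ and then sleep, at cost $\lambda l_i+C_1$.

For Type II, run each short job at speed $d$ for time $\eta$. For $u=0$, place them as far apart as possible. This leaves three periods of lengths $o,y_i,o$, which we spend in states $1,2,1$. For $u=w_i$, place them as close together as possible. The periods now have lengths $o+\alpha_i,x_i,o+\alpha_i$. We spend the outer two in state $1$, and run the long job at speed $d$ in the middle one. In both cases a period of length $z$ costs $H(z)+O(\eta)$, the lengths add up to $2o+y_i$, and the values of $\psi$ are $0,t_i,0$.
\qed
\end{proof}

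A feasible schedule is awake at some instant of each separator window. Fix these instants. Let $J_i$ be the interval between the two that surround gadget $i$, and let $u_i$ be the work done on the long job in $J_i$.

\begin{lemma}\label{lem:lower}
The priced cost of $J_i$ is at least $K_i-O(\eta)$. Moreover, either it is at least $K_i+\Omega(\gamma)-O(\eta)$, or $u_i$ is within $O(\theta)$ of $0$ or of $w_i$.
\end{lemma}
\begin{proof}
\textbf{Type I.} The length $z$ of $J_i$ lies in $[L_i,L_i+2\eta]$, and its work $w$ lies in $[l_i+u_i,\,l_i+u_i+2d\eta]$. We apply Lemma \ref{lem:interval}. If $J_i$ contains a sleep, it costs at least $K_i+\lambda u_i$, which is at least $K_i+\lambda\gamma$ unless $u_i\le\theta$. Otherwise it costs at least $K_i+zf(w/z)$. This is at least $K_i+z\gamma$ unless $|w-dz|\le\theta z$, in which case $|u_i-w_i|=O(\theta)$.

\medskip\noindent\textbf{Type II.} Split $J_i$ at an awake instant in the window of each short job. The three parts have lengths
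\[ z_1,z_3\in[o,\,b_2+2\eta],\qquad z_2\in[x_i,\,y_i+2\eta],\qquad z_1+z_2+z_3\ge2o+y_i. \]
By Lemma \ref{lem:interval}, part $k$ costs $H(z_k)+X_k$ with $X_k\ge0$. As $\psi(z_1),\psi(z_3)=O(\eta)$, the total is at least
\[ K_i+(t_i-\psi(z_2))+X_1+X_2+X_3-O(\eta). \]
Since $\psi(z_2)\le t_i+O(\eta)$, the first claim follows.

If $x_i+\theta\le z_2\le y_i-\theta$, then $t_i-\psi(z_2)=\Omega(\theta)$, and the second claim holds. So assume that $z_2$ is within $\theta$ of $x_i$ or of $y_i$. Every part then falls into one of two cases.

\smallskip\noindent\textbf{Case 1.} $z_k\ge o$. This covers the outer parts, and the middle part if $z_2$ is near $y_i$. Here $\mu z_k-H(z_k)\ge(\mu-\rho_1)(o-b_1)=\Omega(1)$. So either $X_k=\Omega(1)$, or the part contains a sleep and $X_k$ is at least $\kappa$ times its work. Thus $X_k=\Omega(\gamma)$ unless that work is at most $\theta$.

\smallskip\noindent\textbf{Case 2.} $k=2$ and $z_2\le x_i+\theta$. Here $g_1(z_2)-H(z_2)=\psi(z_2)=\Omega(1)$. So either $X_2=\Omega(1)$, or the part contains no sleep and $X_2\ge z_2f(w/z_2)$, where $w$ is its work. Thus $X_2=\Omega(\gamma)$ unless $|w-w_i|=O(\theta)$.

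\smallskip
The jobs other than the long job contribute only $O(\eta)$ work to $J_i$, so the second claim follows.
\qed
\end{proof}

\section{Proof of NP-hardness}

\begin{theorem}\label{thm:hard}
For every fixed processor of Type I or Type II, it is NP-hard to decide whether $\OPT$ is at most a given rational number.
\end{theorem}
\begin{proof}
Construct $I_S$ with $\theta=c/(na_{\max})$ and $\eta=c'\gamma/n$, where $c$ and $c'$ are small constants. This takes polynomial time, and all data are rational. The instance is feasible, since every gadget can absorb any amount of the long job between $0$ and $w_i$. Let $K=\sum_iK_i$.

$(\Rightarrow)$ Suppose that $A'$ is a solution of the partition problem. Run the separators at speed $d$. Apply Lemma \ref{lem:upper} with $u=w_i$ for $i\in A'$, and with $u=0$ otherwise. This schedule is feasible, and its priced cost is at most $K+O(n\eta)$.

$(\Leftarrow)$ Suppose that there is no solution. Then every subset sum of the $w_i$ differs from $B$ by at least $\xi/2$. Consider a feasible schedule, and let $u_0$ be the work done on the long job outside the intervals $J_i$. The priced cost outside these intervals is at least $\lambda u_0$.

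If $u_0\le\theta$ and every $u_i$ were within $O(\theta)$ of $0$ or $w_i$, some subset sum would be within $O(n\theta)$ of $B$. This is impossible for small $c$. By Lemma \ref{lem:lower}, the priced cost is therefore at least $K+\Omega(\gamma)-O(n\eta)$.

For small $c'$, the two bounds differ by $\Omega(\gamma)$. After adding $(\sigma-\lambda)V$ to both, we can compute a rational number between them in polynomial time.
\qed
\end{proof}

This reduction uses jobs that are very short compared with the time scale of the processor. If $P$ is smooth at $s^*$, we can use very long gadgets instead.

\begin{theorem}\label{thm:smooth}
Fix a processor with $m\ge1$ and $s^*<s_{\max}$, such that $P''$ is continuous and positive near $s^*$. Then the decision problem is NP-hard even if all arrival times, deadlines and volumes are integers.
\end{theorem}
\begin{proof}
Let $\lambda=c/(n^3a_{\max}^2)$ for a small constant $c$. This time, let $\mu=M(\lambda)$ and let $d$ be the exact minimizer. Define $f$ and $\nu$ as before. Since $R'(s^*)=0$ and $R'(d)=-\lambda$, we have $s^*-d=\Theta(\lambda)$, $\nu=R(d)=\Theta(\lambda^2)$ and $\mu=\Theta(\lambda)$. Moreover, $f(s)=\Theta((s-d)^2)$ within a constant distance of $d$, and $f(s)=\Omega(1)$ beyond it. In particular, $d$ can be approximated in polynomial time. Let
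\[ w_i=\frac{C_ma_i}{2\lambda a_{\max}},\qquad L_i=\frac{C_m-\lambda w_i}{\nu}=\Theta(\lambda^{-2}),\qquad l_i=dL_i-w_i, \]
and let $K_i=\mu L_i=C_m+\lambda l_i$ and $K=\sum_iK_i$. Use Type I gadgets with these parameters, changing each of $L_i$, $l_i$ and $B=\frac12\sum_iw_i$ by at most $1$ to make it an integer. Each separator has volume $1$ and a window of length $\lceil1/s^*\rceil$.

$(\Rightarrow)$ Let $A'$ be a solution. Run at speed $s^*$ throughout the separator windows, filling them up with $O(n)$ units of the long job in total. In a gadget $i\notin A'$, run its job at speed $s^*$ and then sleep in state $m$. Share the rest of the long job among the gadgets $i\in A'$, in amounts $w_i+O(n)$. Each of them runs at a constant speed $d+O(n\lambda^2)$, at cost $K_i+O(\lambda+n^2\lambda^2)$. The total priced cost is $K+O(n\lambda)$.

$(\Leftarrow)$ Suppose that there is no solution. In a feasible schedule, a sleep overlaps at most one gadget, and we charge its wake-up cost to that gadget. Let $u_i$ be the work done on the long job in gadget $i$, and $u_0$ that in the separator windows. These windows cost at least $\lambda u_0$. Up to an error $O(\lambda)$, gadget $i$ costs at least
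\begin{itemize}
\item $K_i+\lambda u_i$, if it overlaps a sleep in state $m$;
\item $K_i+C_1$, if it overlaps sleeps but none in state $m$, because $\mu<\rho_{m-1}$;
\item $K_i+\Omega(\min\{\lambda^2(u_i-w_i)^2,1\})$, if it overlaps no sleep, by Jensen's inequality.
\end{itemize}
Let $A'$ consist of the gadgets of the last kind. As $A'$ is not a solution,
\[ \lambda u_0+\sum_{i\notin A'}\lambda u_i+\sum_{i\in A'}\lambda|u_i-w_i|\ge\frac{C_m}{4a_{\max}}-\lambda. \]
One of these $n+1$ terms is $\Omega(1/(na_{\max}))$. Hence the priced cost is at least $K+\Omega((na_{\max})^{-2})-O(n\lambda)$. For small $c$, we can again compute a threshold between the two bounds.
\qed
\end{proof}

\section{The Relaxation and its Properties}

We turn to algorithms. From now on $m\ge1$, and there are $n$ jobs, numbered in order of deadline. The distinct arrival times and deadlines are the \emph{events} $e_0<\dots<e_N$, where $N<2n$. \emph{Zone} $a$ is the interval $[e_{a-1},e_a]$, and its length is $T_a$. We use the following known result.

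\begin{lemma}[\cite{yds}]\label{lem:yds}
The YDS algorithm computes in polynomial time a feasible schedule without sleeps, whose speed $Y(t)$ is rational and constant in each zone. Among feasible schedules, it minimizes $\int Q(s(t))\,dt$ for every convex non-decreasing $Q$. Each job runs at the smallest speed that occurs in its window.
\end{lemma}

Write $R=R^-+R^+$, where $R^-(s)=R(\min\{s,s^*\})$ and $R^+(s)=R(\max\{s,s^*\})$. Both are convex. The function $R^-$ is non-increasing and defined for all $s\ge0$, and $R^+$ is non-decreasing. The \emph{waste} $W(S)$ of a schedule $S$ is the integral of $R^-$ over its awake time, plus the cost of its sleeps. Let $E_0=\sigma V+\int R^+(Y(t))\,dt$. By Lemma \ref{lem:yds}, the energy of a feasible schedule satisfies
\begin{equation}\label{eq:waste}
E(S)=\sigma V+\int R^+(s(t))\,dt+W(S)\ \ge\ E_0+W(S),
\end{equation}
with equality if $s(t)\le\max\{s^*,Y(t)\}$ at all times. Thus $E_0$ would be the optimum if waking up were free.

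We minimize the waste through a relaxation in which jobs need not be finished. We require only that no job is processed beyond its volume, and that no sleep contains a window. The second condition defines the skeletons of \cite{akk}. The idea of restoring feasibility by extending awake intervals appears in \cite{agkk,akk}, where it yields constant-factor approximations. With the volume limits kept, our relaxation turns out to be exact.

The waste of spending time $\ell$ on work $x$ is
\[ \varphi(\ell,x)=\ell R^-(x/\ell),\qquad\varphi(0,x)=0. \]
This function is non-decreasing in $\ell$ and non-increasing in $x$. It is subadditive by convexity, and $\varphi(\ell,0)=\rho_0\ell$, so it is $\rho_0$-Lipschitz in $\ell$. It is $\sigma$-Lipschitz in $x$ because $P$ is non-decreasing.

A \emph{label} of event $e_a$ is either $\bot$, meaning awake, or a pair $(i,I)$. Here $i$ is a sleep state, and $I$ is an open interval between two events that contains $e_a$ but contains no window. There are polynomially many labels, and $e_0$ and $e_N$ have only $\bot$. We write $C_q$ and $\rho_q$ for the parameters of the state of label $q$, taking state $0$ for $\bot$. If the left and right ends of zone $a$ have labels $q$ and $q'$, the cost of resting for time $z$ in it is
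\[ \beta_a(q,q',z)=C_{q'}+\min\{g(z),\,\rho_qz,\,\rho_{q'}z\}. \]
If $q=q'\ne\bot$, we replace this by its minimum with $\rho_qT_a$. We call the latter option \emph{sleeping through} the zone. The function $\beta_a$ is non-decreasing and $\rho_0$-Lipschitz in $z$.

A \emph{plan} consists of a label $q_a$ for each event, and numbers $z_a,\ell_{aj}\in[0,T_a]$ and $x_{aj}\ge0$. Job $j$ is \emph{used} in zone $a$ if $\ell_{aj}>0$, which is allowed only if the zone lies in its window. We require
\begin{equation}\label{eq:plan}
z_a+\sum_j\ell_{aj}\ge T_a\ \text{ for each zone } a,\qquad\sum_ax_{aj}\le v_j\ \text{ for each job } j.
\end{equation}
The \emph{cost} of the plan is $\sum_a\beta_a(q_{a-1},q_a,z_a)+\sum_{a,j}\varphi(\ell_{aj},x_{aj})$. By compactness, there is a minimum cost $W^*$. A plan is \emph{ordered} if, whenever job $k$ is used in zone $a$ and a job $j<k$ is used in a later zone, we have $r_j\ge e_a$.

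\begin{lemma}\label{lem:toplan}
For every feasible schedule $S$, there is an ordered plan of cost at most $W(S)$.
\end{lemma}
\begin{proof}
Give the label $\bot$ to the events at which $S$ is awake. If an event lies in a sleep in state $i$, give it the label $(i,I)$, where $I$ is the smallest open interval between events that contains the sleep. The interval $I$ contains the same events as the sleep, and hence no window.

Keep the speeds of $S$, but always process the pending job of smallest index. This earliest-deadline-first rule preserves feasibility. Let $x_{aj}$ be the resulting work on job $j$ in zone $a$. If the zone has positive work, let $z_a$ be its sleeping time, and divide its awake time into the $\ell_{aj}$ in proportion to the $x_{aj}$. By Jensen's inequality, $\sum_j\varphi(\ell_{aj},x_{aj})$ is at most the waste of this awake time. If the zone has no work, let $z_a=T_a$ and $\ell_{aj}=0$, and regard its awake time as a rest in state $0$.

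The plan is ordered. Indeed, when $k$ runs in zone $a$, all jobs $j<k$ with $r_j<e_a$ are finished.

Charge each wake-up cost to the zone $a$ for which the sleep begins in $[e_{a-1},e_a)$. If one sleep contains both ends of a zone, the zone costs $\rho_qT_a\ge\beta_a$. Otherwise the zone is charged $C_{q'}$. Consider the rest of lowest power in the zone, if there is one. It is the sleep containing the left end, or the sleep containing the right end, or a rest inside the zone, whose wake-up cost is also charged here. In addition to $C_{q'}$, the rests therefore cost at least $\rho_qz_a$, $\rho_{q'}z_a$ or $g(z_a)$, respectively.
\qed
\end{proof}

The speed bound in the next lemma extends an observation of \cite{isg} for one sleep state.

\begin{lemma}\label{lem:toschedule}
Every plan of cost $W$ yields a feasible schedule with $s(t)\le\max\{s^*,Y(t)\}$ and energy at most $E_0+W$. If the plan and $s^*$ are rational, this schedule can be computed in polynomial time. If only the plan is rational, a feasible schedule of energy at most $E_0+W+2^{-b}$ can be computed in time that is also polynomial in $b$.
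\end{lemma}
\begin{proof}
We may assume that $x_{aj}=0$ whenever $\ell_{aj}=0$. We first build a partial schedule. In each zone, fix one option that attains $\beta_a$.

Consider a maximal run of one or more events with the same label $(i,I)$, joined by zones that are slept through. Place one sleep in state $i$ across the run. Extend it by $z_a$ into each adjacent zone $a$ that chose the rate belonging to this end. The sleep lies in $I$, and the zone before the run pays its wake-up cost. If a zone chose a state $i\ge1$ in $g$, place a separate sleep of length $z_a$ inside it. Discard empty sleeps, and stay awake at all other times. The sleeps are disjoint and none contains a window. Hence every window contains an awake instant.

Let $t_a$ be the awake time of zone $a$. Give the zone the \emph{load} $\min\{\sum_jx_{aj},\,s^*t_a\}$, obtained by decreasing the $x_{aj}$ if necessary, and process it at constant speed. This wastes $\varphi(t_a,\sum_jx_{aj})$. By \eqref{eq:plan} and subadditivity, that is at most $\sum_j\varphi(\ell_{aj},x_{aj})$, plus $\rho_0z_a$ if the zone chose the rate $\rho_0$. So the partial schedule has waste at most $W$.

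We now complete it. Let $\hat s_a=\max\{s^*,Y\}$ in zone $a$. Call a zone \emph{open} if it contains an awake instant, possibly an endpoint. The load of an open zone can be raised to any value $w\le\hat s_aT_a$ without increasing the waste. If $w\le\hat s_at_a$, we raise the speed. Otherwise, note that every sleep meeting the zone has an endpoint in it. We shorten these sleeps from those endpoints until the awake time is $w/\hat s_a$. We then run at speed $\hat s_a$, at which $R^-$ vanishes.

Consider the flow network in which job $j$ supplies up to $v_j$ units to the open zones in its window, and zone $a$ absorbs up to $\hat s_aT_a$ units. In each round, extend the current flow to a maximum flow by shortest augmenting paths. This decreases no load. Then realize the new loads as above.

Suppose that some job is still unfinished. Let $\mathcal J$ consist of this job and all jobs reachable from it in the residual network. Every open zone in a window of $\mathcal J$ is saturated, and receives work only from $\mathcal J$. If all zones in these windows were open, the volume of $\mathcal J$ would exceed the work that YDS does in them, which is impossible. So one of these windows contains a zone that is not open. It also contains an open zone, and hence two adjacent zones of which exactly one is open. That one is saturated, so it is now awake throughout, and the other becomes open.

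Thus all jobs are finished after at most $N$ rounds, and \eqref{eq:waste} gives the energy bound. All flows are integer combinations of the initial flows, the volumes and the capacities, so the numbers have polynomial size.

If $s^*$ is irrational, use in its place a rational speed $s'>0$ with $TR(s')\le2^{-b}$. At each instant, this increases our bound on $R^-$ by at most $R^-(s')$, and our bound on $R^+$ by at most $R^+(s')$. The total increase is at most $TR(s')$.
\qed
\end{proof}

\begin{lemma}\label{lem:exact}
We have $\OPT=E_0+W^*$ and $W^*\le NC_m$. Some ordered plan has cost $W^*$, and some optimal schedule satisfies $s(t)\le\max\{s^*,Y(t)\}$.
\end{lemma}
\begin{proof}
The plan with all labels $\bot$, all $z_a=T_a$ and no job used costs $\sum_ag(T_a)\le NC_m$. The other claims follow from \eqref{eq:waste} and Lemmas \ref{lem:toplan} and \ref{lem:toschedule}.
\qed
\end{proof}

\section{Proof of Approximability}

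We search for a cheap plan by dynamic programming. The decomposition along the job with the latest deadline comes from \cite{baptiste}, and indexing the table by cost is the inversion method of \cite{bcd}. Both become simple here, because the constraints \eqref{eq:plan} are inequalities and all cost terms are monotone.

Let $\delta>0$ be rational. Choose a rational $\eta\le\delta/(\rho_0+\sigma)$ of polynomial size such that all job data are multiples of $\eta$. A plan is \emph{on the grid} if all its numbers are multiples of $\eta$. A cost term of value $u$ has \emph{weight} $\lceil u/\delta\rceil+1$. The weight of a plan is the total weight of its terms $\beta_a$ and of its terms $\varphi$ with $\ell_{aj}>0$.

\begin{lemma}\label{lem:grid}
Some ordered plan on the grid has weight at most $W^*/\delta+3N(n+1)$.
\end{lemma}
\begin{proof}
Take an ordered plan of cost $W^*$. Round the $z_a$ and $\ell_{aj}$ up, and the $x_{aj}$ down. The result is an ordered plan. Each of its at most $N(n+1)$ terms has grown by at most $(\rho_0+\sigma)\eta\le\delta$.
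\qed
\end{proof}

A \emph{node} is a pair $(a,q)$, where $q$ is a label of $e_a$. For $a<b$, a \emph{$k$-segment} from $(a,q)$ to $(b,q')$ is a plan on the grid for zones $a+1,\dots,b$, with end labels $q$ and $q'$, and with two changes:
\begin{itemize}
\item It may use only jobs $j\le k$ with $r_j\ge e_a$.
\item Its last zone need not be covered. We call $\max\{0,\,T_b-z_b-\sum_j\ell_{bj}\}$ its \emph{deficit}.
\end{itemize}

\begin{lemma}\label{lem:dp}
In time polynomial in the input size, the size of $\delta$ and an integer $c_{\max}$, we can compute a table $A_k(p,p',c)$, indexed by $0\le k\le n$, nodes $p,p'$ and integers $0\le c\le c_{\max}$, with the following properties.
\begin{enumerate}
\item Each entry is empty, or is a $k$-segment from $p$ to $p'$ of cost at most $c\delta$.
\item If some ordered $k$-segment from $p$ to $p'$ has weight at most $c$ and deficit $D$, then the entry is not empty and has deficit at most $D$.
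\end{enumerate}
\end{lemma}
\begin{proof}
We repeatedly maximize $z$ or $\ell$, or minimize $x$, in a single cost term. A \emph{search with allowance $c$} does this by binary search on the grid. It uses an approximate evaluation that accepts if the term is at most $(c-1)\delta$, and rejects if it exceeds $c\delta$. Any value returned has cost at most $c\delta$. By monotonicity, the search returns a value at least as good as every grid value whose term has weight at most $c$.

For $k=0$, search for the largest $z_a$ for every zone, pair of labels and allowance. Then consider the sequences of labels and allowances from $p$ to $p'$ whose total allowance is at most $c$, and in which every zone but the last is covered. Among them, keep one of least deficit. This is a reachability computation on pairs consisting of a node and the allowance used so far.

Now let $k\ge1$, and fix $p=(a,q)$. Call a zone \emph{eligible} if $r_k\ge e_a$ and the zone lies in the window of job $k$. A \emph{link} with allowance $c_1+c_2$ is obtained from an entry $A_{k-1}(p_1,p_2,c_1)$ as follows. If its deficit $D$ is zero, we leave it unchanged. Otherwise its last zone must be eligible. We use job $k$ there for time $D$, and search with allowance $c_2$ for the least amount $x\le v_k$ of job $k$. If the zone is not eligible or the search fails, there is no link.

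For every node $p''$ and every total allowance, compute a chain of links from $p$ to $p''$ that uses the least amount $X$ of job $k$. This is a shortest path computation, and the empty chain is allowed. If $X\le v_k$, append an entry $A_{k-1}(p'',p',c_1)$. If its last zone is eligible, give that zone the remaining $v_k-X$ units of job $k$, and search with an allowance $c_2$ for the largest time $\ell$, taking $\ell=0$ if the search fails. Among all choices with total allowance at most $c$, store one of least deficit as $A_k(p,p',c)$.

Every job used by a $(k-1)$-segment arrives at or after its first event, and before its last event. So the joined segments use disjoint sets of jobs. Job $k$ receives at most $v_k$ units. This proves the first property.

For the second, take an ordered $k$-segment and cut it after every zone in which $k$ is used. Remove job $k$ from each part. Since the segment is ordered, each part becomes an ordered $(k-1)$-segment. Use the weights of these parts, and of the removed terms, as allowances. By induction, the table has an entry for each part with no larger deficit.

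For every part but the last, this deficit is at most the time for which $k$ was used there. Since $\varphi$ is non-decreasing in $\ell$, the corresponding link exists and needs no more of job $k$ than the part did. At least as much of job $k$ therefore remains for the last part. Since $\varphi$ is non-increasing in $x$, the final search returns at least as much time. So the final deficit is no larger.
\qed
\end{proof}

\begin{theorem}\label{thm:approx}
Let $m\ge1$, and let the processor be fixed, or discrete and part of the input. Given a rational $\epsilon\in(0,1)$, we can compute a feasible schedule of energy at most
\begin{enumerate}
\item $\OPT+\epsilon$, in time polynomial in the input size and $C_m/\epsilon$;
\item $\OPT+\epsilon(\OPT-E_0)$, in time polynomial in the input size and $1/\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $W^*\le U$, and let $\epsilon'>0$. Apply Lemma \ref{lem:dp} with
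\[ \delta=\frac{\epsilon'}{3N(n+1)},\qquad c_{\max}=\lceil U/\delta\rceil+3N(n+1). \]
Take the least $c$ for which $A_n((0,\bot),(N,\bot),c)$ has deficit zero. By Lemma \ref{lem:grid}, this entry is a plan of cost at most $W^*+\epsilon'$. The running time is polynomial in the input size and $U/\epsilon'$. The first claim follows from Lemmas \ref{lem:toschedule} and \ref{lem:exact}, with $U=NC_m$ and $\epsilon'=\epsilon/2$.

For the second claim, estimate the waste of the YDS schedule well enough to certify either that it is below $C_1$, or that it is at least $C_1/2$. Every schedule that sleeps has energy at least $E_0+C_1$, and YDS is optimal among the others. So in the first case YDS is optimal, and in the second case $W^*\ge C_1/2$. In the second case, try $U=C_1,2C_1,4C_1,\dots$, up to the first value above $NC_m$, with $\epsilon'=\epsilon U/4$. One of these values satisfies $U/2\le W^*\le U$. Keep the plan with the least bound $c\delta$, which is at most $(1+\epsilon/2)W^*$. Apply Lemma \ref{lem:toschedule} with $2^{-b}\le\epsilon C_1/4$.
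\qed
\end{proof}

By Theorem \ref{thm:hard} and its proof, the dependence on $1/\epsilon$ cannot be made polylogarithmic for a processor of Type I or II, unless $\mathrm{P}=\mathrm{NP}$.

\section{Proof of Polynomial-Time Solvability}

\begin{theorem}\label{thm:exact}
Fix a discrete processor with any number of sleep states. If all arrival times, deadlines and volumes are integers written in binary, an optimal schedule can be computed in polynomial time.
\end{theorem}
\begin{proof}
For $m=0$ we use YDS, so let $m\ge1$. For $0\le i\le m$, let $G_i$ be the lower convex envelope of the graph of $R^-$ and the point $(0,\rho_i)$. It is piecewise linear and non-increasing, and its breakpoints are speeds of the processor. By the definition of the envelope,
\begin{equation}\label{eq:env}
\min_{0\le z\le T_a}\big(\rho_iz+\varphi(T_a-z,w)\big)=T_a\,G_i(w/T_a).
\end{equation}
Let $D$ be a common denominator of the speeds, the $\rho_i$, the $C_i$ and the slopes of the $G_i$. It depends only on the processor.

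A \emph{pattern} fixes all labels and one option of each $\beta_a$, including the state if the option is $g$. Its \emph{value} is the least cost of a plan with these labels when these options are charged. Thus $W^*$ is the least value of a pattern.

Fix a pattern, and let $w=\sum_jx_{aj}$ be the work sent to zone $a$ by the jobs whose windows contain it. A zone that is slept through has a constant cost. By subadditivity and \eqref{eq:env}, the least cost of any other zone is a fixed sum of wake-up costs plus $T_aG_i(w/T_a)$, where $i$ is the chosen state. It is attained by taking the $\ell_{aj}$ proportional to the $x_{aj}$, or $z_a=T_a$ if $w=0$.

The value of the pattern is therefore the optimum of a minimum-cost flow problem from jobs to zones, with one arc for each linear piece of each zone's cost. All capacities, unit costs and constant terms are multiples of $1/D$. By the integrality of flows, the value is a multiple of $1/D^2$. We can compute it, and a plan attaining it, in polynomial time.

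As in the proof of Theorem \ref{thm:approx}, compute a plan of cost at most $W^*+1/(2D^2)$. The value of its pattern lies in $[W^*,\,W^*+1/(2D^2)]$. Both this value and $W^*$ are multiples of $1/D^2$, so they are equal. Solve the flow problem of this pattern, and apply Lemma \ref{lem:toschedule}.
\qed
\end{proof}

\begin{corollary}\label{cor:bcd}
Consider a processor with the single speed $1$, given as part of the input, where all job data, powers and wake-up costs are integers. An optimal schedule can be computed in time polynomial in the input size and $C_m$, and it switches only at integer times. If the wake-up costs are written in binary, the problem is NP-hard already for two sleep states with fixed powers, whether or not switching is restricted to integer times.
\end{corollary}
\begin{proof}
The case $m=0$ is trivial. Otherwise $s^*=1$ and $G_i(s)=\rho_i\max\{0,1-s\}$, so we can take $D=1$ above. The flow is integral, and we can take $z_a=\max\{0,T_a-w\}$. All loads and all endpoints of sleeps in Lemma \ref{lem:toschedule} are then integers. Within the awake time of each zone, we process its load at speed $1$ and then idle.

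For the hardness, apply Theorem \ref{thm:hard} to a single-speed processor with two useful sleep states and integer parameters. In its schedules, replace speed $d$ by speed $1$ followed by idling. Take a common denominator of the job data and of all switching times in the separators and in the schedules of Lemma \ref{lem:upper}. Multiplying all times, volumes and wake-up costs by it multiplies all energies by it.
\qed
\end{proof}

We complete the dichotomy with the algorithm of Baptiste, Chrobak and D\"urr \cite{bcd}. Given a single-speed instance with integer data and a positive integer $L$, it uses $O(n^5)$ operations to minimize $\sum\min\{z,L\}$ over the schedules that switch at integer times. The sum ranges over the lengths $z$ of the gaps between busy periods.

\begin{theorem}\label{thm:dich}
Fix a processor, and allow rational job data. If $m=0$, or if $m=1$ and $P$ is affine on $[0,s^*]$, then an optimal schedule can be computed in polynomial time. In every other case, the problem is NP-hard.
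\end{theorem}
\begin{proof}
The hardness is Theorem \ref{thm:hard}, and the case $m=0$ is Lemma \ref{lem:yds}. So let $m=1$, and let $P$ be affine on $[0,s^*]$. By Lemma \ref{lem:exact} and \eqref{eq:waste}, it suffices to minimize the waste subject to $s(t)\le\max\{s^*,Y(t)\}$.

Let $F$ be the union of the zones with $Y>s^*$. By Lemma \ref{lem:yds}, the jobs that YDS runs in $F$ have their windows in $F$. Every feasible schedule obeying the speed bound therefore runs exactly these jobs in $F$, at speed $Y$, and wastes nothing there. Replace them by one job for each zone of $F$, with that zone as its window and volume $s^*T_a$. It remains to minimize the waste with speeds at most $s^*$.

Since $R(s)=\rho_0(1-s/s^*)$ on $[0,s^*]$, any lower speed can be replaced by speed $s^*$ followed by idling, with the same waste. The least waste for given busy periods is then $\rho_0\sum\min\{z,C_1/\rho_0\}$, summed over the periods without work. Add jobs of volume $s^*$ with windows $[-1,0]$ and $[T,T+1]$, so that all these periods are gaps. Scale time so that all events, all processing times and $C_1/\rho_0$ are integers. By Corollary \ref{cor:bcd}, switching at integer times loses nothing. The algorithm of \cite{bcd} now gives an optimal schedule.
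\qed
\end{proof}

\end{document}
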